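\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\nx}{\operatorname{next}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\sqr}{\operatorname{sq}}
\newcommand{\mul}{\operatorname{mul}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sink}{\mathsf{end}}
\newcommand{\PosSLP}{\mathrm{PosSLP}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bpi}{\bar{\pi}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\fl}[1]{\lfloor #1\rfloor_T}

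\title{Exact Incentive Compatibility in Stochastic Principal-Agent Problems:\\
Lower Bounds and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic principal-agent problem, a principal commits to a history-dependent policy in a game of $H$ steps against a far-sighted agent. Gan, Majumdar, Mandal, and Radanovic state that, under hindsight observability, a policy that is $\epsilon$-optimal and \emph{exactly} incentive compatible can be computed in polynomial time. We show that this is false when probabilities are written as fractions in binary. In a game with four states, every rational policy that earns the principal a positive payoff needs $2^{\Omega(H)}$ bits for its first move.

We then ask when the guarantee can be restored. Fix a finite set of stage games that is closed under exchanging the players' roles, and build instances from these games, coin tosses, and single-player choices. If the minimax value of each stage game is piecewise linear in its payoffs, the guarantee holds. Otherwise, some instances require exponentially long probabilities, and approximating the principal's optimal value within $1/3$ is polynomial-time equivalent to $\PosSLP$, the problem of finding the sign of an arithmetic circuit. Our algorithm also restores the guarantee, for stage games of any size, when each transition is controlled by one commonly known player. This includes information design and mechanism design under hindsight observability.
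\end{abstract}

\section{Introduction}

A principal who deals with the same agent over time can reward cooperation and punish deviations. How much she gains from this depends on what the agent could secure after deviating. If that amount is at most what she offers, the agent is willing to cooperate. If it is larger, by however little, he walks away and she may lose everything. An approximate solution of her problem can therefore depend on the exact solution of his.

In this paper, we study this effect in the \emph{stochastic principal-agent} model of \citet{gan2023}. Two far-sighted players make private observations, communicate, and act in a Markovian environment. Under \emph{hindsight observability}, everything that happened in a step becomes public when the step ends. The main computational result for this model is a polynomial-time approximation scheme whose policies are exactly incentive compatible (IC) \citep[Theorem~6]{gan2023}. Exactness is one of the stated advantages of that result over the concurrent work of \citet{bernasconi2023}. It matters because a slightly violated incentive constraint gives the principal no guarantee against an agent who best-responds.

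The scheme solves polynomially many linear programs (LPs) of polynomial dimensions, and the solutions at each time step supply the coefficients for the step before. Its analysis does not bound the lengths of these numbers. We show that the resulting growth cannot be removed by rounding, or by any other algorithm, and we identify the feature of the interaction that causes it.

\subsection{Our Results}

All results concern one agent, a finite horizon $H$, and hindsight observability. Time is measured in bit operations.

Our first result is an unconditional lower bound (Theorem~\ref{thm:example}). There is a game with four states, deterministic transitions, and no private information, whose optimal value is $1$. Every rational policy with a positive payoff uses, in the first step, a probability with more than $2^{H-3}$ bits. Hence Theorem~6 of \citet{gan2023} fails if the output is written as fractions in binary.

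Our second result shows that there is only one obstacle. The \emph{punishment values} are the values of the zero-sum game in which the principal minimizes the agent's reward. We compute an $\epsilon$-optimal IC policy in time polynomial in the input size, $1/\epsilon$, and the length of these values (Theorem~\ref{thm:algorithm}). They are short whenever each transition is controlled by one commonly known player. If incentives may be violated by $\delta>0$, the algorithm handles every instance with a polynomial dependence on $\log(1/\delta)$. The example shows that $\Omega(\log(1/\delta))$ bits can be necessary.

Our main result is a dichotomy (Theorem~\ref{thm:dichotomy}). A \emph{stage form} describes the observations, actions, and outcomes of one step, but not the payoffs. Take any finite set of forms that is closed under exchanging the players, and also allow coin tosses and binary single-player choices. If every form has a piecewise linear minimax value, there is a polynomial-time approximation scheme with exact IC. If not, exponentially long probabilities are unavoidable, and approximating the optimal value within any fixed $\epsilon<1/2$ is equivalent to $\PosSLP$ under polynomial-time Turing reductions. In the latter case, even sampling the moves of a $1/3$-optimal policy in polynomial time would put $\PosSLP$ in BPP, however the policy is represented.

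\subsection{Related Work}

Our algorithm follows the dynamic programming approach of \citet{gan2023}, including their linearization of the incentive constraints. They also state a $\log(1/\delta)$ dependence for approximate IC, which we establish in the bit model. Their learning result uses only approximate IC, and our lower bounds do not contradict it. \citet{bernasconi2023} use a grid of promised values to compute optimal $\delta$-persuasive signaling schemes in time polynomial in $1/\delta$. \citet{zhang2023} solve the commitment problem exactly in turn-based stochastic games. Promised values and maximal punishments are classical tools \citep{spear1987,abreu1988}, as is the simple arithmetic of switching-control games \citep{filar1981}. What we add on the algorithmic side is a rounding scheme that keeps IC exact while keeping all promises short.

The closest precedent for our example is due to \citet{gan2025}. They use outside options with irrational values to force irrational probabilities, with two agents and an infinite horizon. Doubly exponentially small probabilities are also known to be needed in zero-sum reachability games of unbounded duration \citep{hansen2009}.

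The problem $\PosSLP$ was introduced by \citet{allender2009}. It is at least as hard as comparing sums of square roots. Under a conjecture on radicals of polynomials, $\PosSLP\in\mathrm{BPP}$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$ \citep{burgisser2024}. Recently, \citet{asadi2026} proved that comparing the value of an acyclic zero-sum concurrent game with $1/2$ is $\PosSLP$-hard, even with two actions per player. A matching upper bound for stopping games followed \citep[Corollary~33]{robust2026}. Hardness of \emph{unrestricted} principal-agent instances follows from the result of Asadi and Chatterjee by adding an outside option. Our dichotomy shows that \emph{any} form whose value is not piecewise linear suffices, together with its role-exchanged copy, and that piecewise linear forms are tractable.

Extracting multiplication from the second-order Taylor term of an arbitrary curved function is an idea we take from the work of \citet{miltzow2021} on continuous constraint satisfaction. Simulating a circuit under a shrinking common scale factor is standard \citep[see][]{etessami2010}.

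\section{Preliminaries}
\label{sec:prelim}

It is convenient to present the model as a graph. An \emph{instance} is a finite acyclic graph with a root $u_0$ and a sink $\sink$. Each node $u\ne\sink$ has finite sets of states, observations, and actions, together with:
\begin{itemize}
\item a distribution $p_u(s,\alpha,\theta)$ over the state $s$, the observation $\alpha$ of the principal ($\sfP$), and the observation $\theta$ of the agent ($\sfA$);
\item rewards $r_u^\sfP(s,a,b),\,r_u^\sfA(s,a,b)\in[0,1]$ and a successor $\nx_u(s,a,b)$, where $a$ is the principal's action and $b$ is the agent's.
\end{itemize}
All numbers are rational and listed explicitly, and $N$ denotes the input length. The \emph{height} $h(u)$ is the largest number of steps from $u$ to $\sink$. Every node is reachable from $u_0$, and $H=h(u_0)$.

A step at $u$ has the following stages.
\begin{enumerate}
\item \textbf{Observation:} $(s,\alpha,\theta)\sim p_u$ is drawn, and each player sees their own observation.
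\item \textbf{Communication:} The agent reports some $\theta'$. The principal draws a pair $(a,b)$ and recommends $b$.
\item \textbf{Action:} The principal plays $a$ and, simultaneously, the agent plays some $b'$.
\item \textbf{Transition:} The rewards for $(s,a,b')$ are paid, the tuple $(s,\alpha,\theta,\theta',a,b,b')$ is appended to the public history, and play moves to $\nx_u(s,a,b')$.
\end{enumerate}

This is the hindsight-observable model of \citet{gan2023}. Given one of their instances, take a node for each time step and each distribution of the state and observations that can occur at that step. Conversely, use the pairs $(u,s)$ as states, duplicate actions to make the action sets uniform, and append their final step without rewards. Our lower bounds are unaffected by the duplication.

\subsection{Policies and Incentives}

A \emph{policy} $\pi$ specifies probabilities $\pi(a,b\mid\sigma;\alpha,\theta')$ for every history $\sigma$. The agent knows $\pi$ and chooses a plan for his reports and actions. He \emph{best-responds} if the plan maximizes his expected total reward. The \emph{payoff} of $\pi$ is the principal's expected total reward under the best response she likes most. The optimal payoff is $V^*$, and $\pi$ is \emph{$\epsilon$-optimal} if its payoff is at least $V^*-\epsilon$.

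The agent is \emph{truthful} if always $\theta'=\theta$ and $b'=b$. The \emph{truthful payoff} of $\pi$ is the principal's expected total reward in that case.

\begin{definition}[IC policy]
A policy is \emph{$\delta$-IC} if no plan improves the agent's expected total reward by more than $\delta$ over truthful play. It is \emph{IC} if it is $0$-IC.
\end{definition}

A policy is \emph{rational} if all its probabilities are. The length of a rational number is the number of bits in its reduced numerator and denominator.

\subsection{Punishment Values}

Set $L(\sink)=0$ and
\begin{equation}
\label{eq:L}
L(u)=\min_x\max_y\sum_{s,\alpha,\theta,a,b}p_u(s,\alpha,\theta)\,x(a\mid\alpha)\,y(b\mid\theta)
\Big(r_u^\sfA(s,a,b)+L(\nx_u(s,a,b))\Big),
\end{equation}
where $x$ and $y$ map observations to distributions over actions. We call $L(u)$ the \emph{punishment value} of $u$. A family $x=(x_u)_u$ defines a \emph{silent policy}, which ignores reports, makes a fixed recommendation, and plays $x_u$ at each node $u$.

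\begin{lemma}
\label{lem:punish}
Against any policy, after any history ending at $u$, the agent can secure an expected further reward of at least $L(u)$. Against the silent policy formed by minimizers in \eqref{eq:L}, he gets at most $L(u)$.
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}.

\section{Forcing a Long Probability}
\label{sec:example}

We construct two subgames whose punishment values are long and sum to $1$. Offering both to the agent then pins down the principal's first move. Let $n=H-2\ge1$. All rewards not mentioned are $0$.

\paragraph{The Subgames}
The nodes $X_0$ and $\bar X_0$ pay the agent $1/3$ and $2/3$, respectively, and end the game. At $X_k$ and $\bar X_k$, for $1\le k\le n$, each player picks a bit. The result is given by the following tables, where a number means that the game ends with that reward for the agent:
\[
X_k:\ \begin{pmatrix}X_{k-1}&0\\0&\bar X_{k-1}\end{pmatrix},
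\qquad\qquad
\bar X_k:\ \begin{pmatrix}\bar X_{k-1}&1\\1&X_{k-1}\end{pmatrix}.
\]

\begin{lemma}
\label{lem:logistic}
Let $\xi_0=1/3$ and $\xi_k=\xi_{k-1}(1-\xi_{k-1})$. Then $L(X_k)=\xi_k$ and $L(\bar X_k)=1-\xi_k$, and the reduced denominator of $\xi_k$ is $3^{2^k}$.
\end{lemma}

\paragraph{The First Step}
At the root, the principal picks $a\in\{0,1\}$ and the agent has three actions.
\begin{itemize}
\item \emph{Accept}: both players get $1$ and the game ends.
\item \emph{Left}: the agent gets $a$ and play moves to $\bar X_n$.
\item \emph{Right}: the agent gets $1-a$ and play moves to $X_n$.
\end{itemize}
If the agent believes that $a=1$ with probability $q$, the last two actions secure him $1+(q-\xi_n)$ and $1-(q-\xi_n)$. So he accepts only if $q=\xi_n$. With time-dependent rewards and transitions, as in \citet{gan2023}, four states suffice: the root, $X$, $\bar X$, and $\sink$.

\begin{theorem}
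\label{thm:example}
For every $H\ge3$, the above instance has $V^*=1$. Every rational policy with a positive payoff has a first-step probability of length more than $2^{H-3}$. The same bound holds for every rational $\delta$-IC policy with truthful payoff at least $1/2$, where $\delta=\frac12\cdot9^{-2^{H-2}}$. For this $\delta$, the bound is $\Omega(\log(1/\delta))$.
\end{theorem}

The example locates the gap in the analysis of \citet{gan2023}. To keep IC exact, the proof of their Lemma~5 retains a point of each value set at which the agent's value is smallest. That smallest value is $L(u)$, and it enters the next round of LPs.

\section{Computing a Policy from the Punishment Values}
\label{sec:algorithm}

We now show that, apart from the punishment values, all numbers passed between time steps can be kept short. We treat exact and approximate IC together.

\begin{definition}[Threat]
A \emph{$\delta$-threat} consists of numbers $0\le\ell(u)\le L(u)$ and a silent policy against which the agent gets at most $\ell(u)+\delta$ from each node $u$.
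\end{definition}

\begin{lemma}
\label{lem:threat}
If all punishment values have length at most $B$, a $0$-threat can be computed in time $\poly(N,B)$. For every instance and $\delta\in(0,1)$, a $\delta$-threat can be computed in time $\poly(N,\log(1/\delta))$.
\end{lemma}

Fix a $\delta$-threat for the rest of the construction.

\subsection{Measuring Promises by the Agent's Loss}

Let $U(u)$ be the agent's value when the players pool their observations and both act in his interest. That is, $U(\sink)=0$ and
\begin{align*}
Q_u(\alpha,\theta,a,b)&=\sum_s p_u(s,\alpha,\theta)\Big(r_u^\sfA(s,a,b)+U(\nx_u(s,a,b))\Big),\\
Q_u^*(\alpha,\theta)&=\max_{a,b}Q_u(\alpha,\theta,a,b),
\qquad U(u)=\sum_{\alpha,\theta}Q_u^*(\alpha,\theta).
\end{align*}
No policy and plan give him more than $U(u)$, so $\ell\le L\le U\le H$. Let $\Delta$ be the smallest positive gap $Q_u^*(\alpha,\theta)-Q_u(\alpha,\theta,a,b)$ in the instance, or $1$ if there is none. Put $K=H/\Delta\ge1$.

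A promise with \emph{loss} $t\in[0,H]$ at $u$ guarantees the agent at least $U(u)-t$. To keep it, the principal selects a one-step policy $\bpi(a,b\mid\alpha,\theta)$ and an onward loss $t_e\in[0,H]$ for each \emph{event} $e=(s,\alpha,\theta,a,b)$. Write $P(e)=p_u(s,\alpha,\theta)\bpi(a,b\mid\alpha,\theta)$, and let $r^\sfP(e)$, $r^\sfA(e)$, and $u_e$ be the rewards and successor of $e$. Define
\begin{align*}
W(\theta,b)&=\sum_{s,\alpha,a}P(e)\big(r^\sfA(e)+U(u_e)-t_e\big),\\
D(\theta,\theta',b,b')&=\sum_{s,\alpha,a}p_u(s,\alpha,\theta)\,\bpi(a,b\mid\alpha,\theta')
\Big(r_u^\sfA(s,a,b')+\ell(\nx_u(s,a,b'))\Big).
\end{align*}
These account for truthful play and for a deviation followed by punishment, respectively. We call $(\bpi,(t_e)_e)$ \emph{$t$-feasible} at $u$ if
\begin{align}
W(\theta,b)&\ge D(\theta,\theta,b,b')&&\text{for all }\theta,b,b',\label{eq:obey}\\
\sum_bW(\theta,b)&\ge\sum_b\max_{b'}D(\theta,\theta',b,b')&&\text{for all }\theta,\theta',\label{eq:report}\\
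\sum_{\theta,b}W(\theta,b)&\ge U(u)-t.\label{eq:promise}
\end{align}
Set $g(\sink,t)=0$ and
\begin{equation}
\label{eq:g}
g(u,t)=\sup\Big\{\sum_eP(e)\big(r^\sfP(e)+g(u_e,t_e)\big):(\bpi,(t_e)_e)\text{ is $t$-feasible at }u\Big\}.
\end{equation}

\begin{lemma}
\label{lem:g}
For every node $u$, the function $g(u,\cdot)$ maps $[0,H]$ into $[0,h(u)]$, is nondecreasing and concave, and satisfies $g(u,t)\le g(u,0)+Kt$. Moreover, $V^*\le g(u_0,H)$ and $\log K\le\poly(N)$.
\end{lemma}

\subsection{Rounding the Promises}

Rounding an onward loss \emph{down} preserves \eqref{eq:obey}--\eqref{eq:promise} exactly. By concavity, a small relative change in the loss costs the principal little. By the slope bound at $0$, a sufficiently small loss can be dropped altogether. A floating-point grid therefore suffices. For $\epsilon\in(0,1)$, let $M=\lceil3H^3/\epsilon\rceil$, $\eta=H/M$, $J=\lceil\log_2(KM)\rceil$, and
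\[
T=\Big\{\frac{kH}{M2^j}:k\in\{0,\dots,2M\},\ j\in\{0,\dots,J\}\Big\}\cap[0,H].
\]
The grid contains $0$ and $H$. Let $\fl{t}$ be its largest element not exceeding $t$.

\begin{framed}
\noindent Set $G(\sink,t)=0$ for all $t\in T$.
\begin{enumerate}
\item For each other node $u$, in order of increasing height, and each $t\in T$, solve the following LP. The variables are $\bpi$ and weights $\mu(e,t')\ge0$ for $t'\in T$, with $\sum_{t'}\mu(e,t')=P(e)$. Maximize
\[
\sum_{e,t'}\mu(e,t')\big(r^\sfP(e)+G(u_e,t')\big)
\]
subject to \eqref{eq:obey}--\eqref{eq:promise}, with $P(e)t_e$ replaced by $\sum_{t'}\mu(e,t')t'$. Each maximum in \eqref{eq:report} is replaced by a variable that bounds its arguments from above.
\item Let $G(u,t)$ be the optimum, rounded down to a multiple of $\eta$. Store $\bpi$ and the losses $t_e=\sum_{t'}\mu(e,t')t'/P(e)$, with $t_e=0$ if $P(e)=0$.
\item Output the following policy. Start at $(u_0,H)$. At $(u,t)$, use the stored $\bpi$. If the step turns out to be truthful, with event $e$, continue from $(u_e,\fl{t_e})$. Otherwise use the threat's silent policy for the rest of the game.
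\end{enumerate}
\end{framed}

\begin{lemma}
\label{lem:correct}
The output policy is $\delta$-IC and has truthful payoff at least $V^*-\epsilon$. If $\delta=0$, then $|G(u_0,H)-V^*|\le\epsilon$.
\end{lemma}

\paragraph{Switching Control}
An instance has \emph{switching control} if each state at each node can be assigned to a player, its controller, so that two conditions hold. First, the successor in that state does not depend on the other player's action. Second, each player's observation determines the controller. Rewards may depend on both actions. This covers information design, where only the agent acts, and mechanism design, where only the principal acts. It also covers repeated games and fully observable turn-based games.

\begin{lemma}
\label{lem:switching}
Under switching control, all punishment values have length $\poly(N)$.
\end{lemma}

Combining these lemmas gives the positive result.

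\begin{theorem}
\label{thm:algorithm}
Let $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item If all punishment values have length at most $B$, then an $\epsilon$-optimal IC policy and an estimate of $V^*$ within $\epsilon$ can be computed in time $\poly(N,B,1/\epsilon)$. Under switching control, the time is $\poly(N,1/\epsilon)$.
\item For every instance, a $\delta$-IC policy with truthful payoff at least $V^*-\epsilon$ can be computed in time $\poly(N,1/\epsilon,\log(1/\delta))$.
\end{enumerate}
In both cases, the policy is output explicitly as a finite-state machine.
\end{theorem}

\section{Classifying Stage Games}
\label{sec:dichotomy}

Joint control of the transitions is not in itself a cause of hardness. To find the boundary, we separate the rules of a step from its payoffs.

\begin{definition}[Stage form]
A \emph{stage form} $F$ consists of a rational distribution $p(s,\alpha,\theta)$ and an outcome map $\out(s,a,b)\in\{1,\dots,k\}$, over finite sets. Its \emph{value function} is
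\[
\val_F(\vv)=\min_x\max_y\sum_{s,\alpha,\theta,a,b}p(s,\alpha,\theta)\,x(a\mid\alpha)\,y(b\mid\theta)\,v_{\out(s,a,b)},
\qquad\vv\in\mathbb R^k.
\]
The form is \emph{flat} if there are finitely many affine functions such that $\val_F$ agrees with one of them at every point. Otherwise it is \emph{curved}. The \emph{mirror} $\bar F$ exchanges the observations and actions of the two players.
\end{definition}

The function $\val_F$ is continuous. It commutes with multiplying all payoffs by a positive constant and with adding a constant to them. The minimax theorem gives $\val_{\bar F}(\vv)=-\val_F(-\vv)$.

By the two invariances, every form with only two outcomes is flat, whatever its actions and private information. Matching pennies is an example. Splitting its ``match'' outcome in two gives the form used in Section~\ref{sec:example}. That form is its own mirror, and it is curved because $\val_F(v_1,v_2,0)=v_1v_2/(v_1+v_2)$ for $v_1,v_2>0$.

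A node \emph{has form $F$} if it uses the distribution of $F$ and its rewards and successor depend only on the outcome. A \emph{basic node} is either a toss of a coin with rational bias or a binary choice of one player, with no observations. For a set $\calF$ of forms, an \emph{$\calF$-instance} is one in which every node other than $\sink$ is basic or has a form in $\calF$.

\begin{lemma}
\label{lem:structure}
If $F$ is flat, its affine pieces can be chosen rational. If $F$ is curved, there are $\cc,\dd\in\mathbb Q^k$, with $|c_j|+|d_j|\le1$ for all $j$, such that $\varphi(z)=\val_F(\cc+z\dd)$ is analytic near $0$, with rational Taylor coefficients $\varphi_0,\varphi_1,\varphi_2,\dots$ and $\varphi_2\ne0$.
\end{lemma}

\subsection{Computing with a Curved Form}

Fix a curved form $F$, with $\cc,\dd,\varphi$ as in Lemma~\ref{lem:structure}. Constants below depend only on these data.

\paragraph{Realizing Numbers}
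Start with two nodes that end the game and pay the agent $1$ and $0$. The principal gets nothing at either, and all further nodes have zero rewards. The \emph{worth} of a node is $2L(u)-1\in[-1,1]$, and a number is \emph{realized} if it is the worth of a node. The starting nodes realize $\pm1$, and we call them twins. Whenever we add a node, we also add its twin, which has the mirrored form and the twins as successors. By induction, twins have opposite worths.

From realized numbers $z_1,z_2,\dots$ we can thus realize:
\begin{itemize}
\item any fixed combination $\lambda_0+\sum_{i\ge1}\lambda_iz_i$ with rational coefficients and $\sum_{i\ge0}|\lambda_i|\le1$, by coin tosses that split the unused probability equally between $\pm1$;
\item $\max(z_1,z_2)$ and $\min(z_1,z_2)$, by choice nodes;
\item $\val_F(z_1,\dots,z_k)$, and hence $\varphi(z_1)$.
\end{itemize}
Each operation adds $O(1)$ nodes.

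\paragraph{Approximate Multiplication}
The same is therefore true of
\[
\sqr(z)=\operatorname{sign}(\varphi_2)\,\frac{\varphi(z)+\varphi(-z)-2\varphi_0}{4},
\qquad
\mul(z,z')=\frac12\sqr\Big(\frac{z+z'}2\Big)-\frac12\sqr\Big(\frac{z-z'}2\Big).
\]
The odd terms cancel, so $\sqr(z)=\gamma z^2+O(z^4)$ with $\gamma=|\varphi_2|/2$. Replacing $\dd$ by $\lambda\dd$ multiplies $\gamma$ by $\lambda^2$ and the constant in the remainder by $\lambda^4$. Taking a small rational $\lambda>0$, we may assume that $\gamma\le1/2$ and that the first bound below holds on $[-1,1]$. The second follows from it:
\begin{equation}
\label{eq:mul}
|\sqr(z)-\gamma z^2|\le\frac\gamma2z^4,
\qquad
\Big|\mul(z,z')-\frac\gamma2zz'\Big|\le\frac\gamma2\max(|z|,|z'|)^4.
\end{equation}
In particular, $0<\sqr(z)\le z^2$ for $0<z\le1$. Setting $\tau_0=1/2$ and $\tau_{m+1}=\sqr(\tau_m)$, we realize
\begin{equation}
\label{eq:tiny}
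0<\tau_m\le2^{-2^m}
\end{equation}
with $O(m)$ nodes. At this scale, the error in \eqref{eq:mul} is small enough to simulate integer arithmetic.

A \emph{straight-line program} of length $n$ defines integers $I_0=1,I_1,\dots,I_n$, each the sum, difference, or product of two earlier ones. The problem $\PosSLP$ asks whether $I_n>0$.

\begin{lemma}
\label{lem:slp}
Given a straight-line program, we can realize in polynomial time a number $\zeta\ne0$ such that $\zeta>0$ if and only if $I_n>0$. The construction uses only $F$, $\bar F$, and basic nodes, with all input numbers from a fixed finite set.
\end{lemma}

\subsection{From Punishment Values to Commitment}

For a node $Y$ built as above, the \emph{offer game} on $Y$ begins with a choice by the agent. If he \emph{accepts}, he gets $1/2$, the principal gets $1$, and the game ends. If he \emph{declines}, play moves to $Y$. By Lemma~\ref{lem:punish},
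\begin{equation}
\label{eq:offer}
V^*=1\ \text{ if $Y$ has worth at most $0$},
\qquad V^*=0\ \text{ otherwise}.
\end{equation}
Three choices of $Y$ give the three lower bounds in our main theorem.

\begin{theorem}
\label{thm:dichotomy}
Let $\calF$ be a fixed finite set of stage forms that is closed under taking mirrors.

If every form in $\calF$ is flat, then an $\epsilon$-optimal IC policy and an estimate of $V^*$ within $\epsilon$ can be computed for $\calF$-instances in time $\poly(N,1/\epsilon)$.

If some form in $\calF$ is curved, then the following hold for $\calF$-instances.
\begin{enumerate}
\item[(a)] For every $m$, there is an instance with $O(m)$ nodes, numbers from a fixed finite set, and $V^*=1$, in which every rational policy with a positive payoff contains a probability of length $\Omega(2^m)$.
\item[(b)] Distinguishing $V^*=1$ from $V^*=0$ is $\PosSLP$-hard under many-one reductions. Conversely, $V^*$ can be estimated within $\epsilon$ in time $\poly(N,1/\epsilon)$ with a $\PosSLP$ oracle.
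\item[(c)] Suppose that every instance has a $1/3$-optimal policy whose moves, at any given history, can be sampled by one polynomial-time algorithm with total variation error at most $1/20$. Then $\PosSLP\in\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

\paragraph{Hidden Controllers}
In the definition of switching control, the requirement that the players know the controller cannot be dropped. Let an unobserved state be uniform on three values, and let $a,b\in\{\pm1\}$. The outcome records the state together with $a$, $b$, or $ab$, respectively. With payoffs $za$, $zb$, and $ab$ in the three states, where $|z|\le1$, the value is
\[
\min_{x\in[-1,1]}\max_{y\in[-1,1]}\frac{(x+z)(y+z)-z^2}{3}=-\frac{z^2}3.
\]
This can serve as $\varphi$. The third state's payoffs are the constants $\pm1$, so we can implement them by paying a reward and ending the game. Every state then has a single controller, yet the lower bounds of Theorem~\ref{thm:dichotomy} apply.

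\paragraph{Stage Games of Unbounded Size}
The upper bound in (b) uses the finiteness of $\calF$ only to solve LPs. It extends to all instances given an LP algorithm whose number of arithmetic operations ($+,-,\times,/$) and comparisons is polynomial in the dimensions. Strongly polynomial LP algorithms have been announced by OpenAI and in a subsequent preprint \citep{lp2026}. None of our theorems relies on them.

\section{Conclusion}

Under hindsight observability, a near-optimal commitment with exact incentives can be computed efficiently when the punishment values are short. For finite sets of stage forms closed under mirrors, piecewise linearity of the value functions is necessary and sufficient for such an algorithm with output in binary fractions. The hard instances rely on ties or on extremely small incentive margins. An exponentially small tolerance in the incentive constraints removes the difficulty.

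We have not classified sets that contain a curved form but no curved form together with its mirror. Our lower bounds use the mirror to negate numbers exactly, and we do not know whether this can be avoided. A single curved form with a convex value function is a natural case to consider next.

\appendix

\section{Omitted Proofs}
\label{app:proofs}

\subsection{Omitted Proofs in Sections~\ref{sec:prelim} and~\ref{sec:example}}

\begin{proof}[Proof of Lemma~\ref{lem:punish}]
We use induction on the height. Suppose that the agent sends a fixed report and ignores the recommendation. Given $\alpha$, the principal's action then has some distribution $x(\cdot\mid\alpha)$, independently of $(s,\theta)$. Let the agent play a pure maximizer $y$ against this $x$ in \eqref{eq:L}, and then secure the punishment value of the successor. This gives him at least $L(u)$.

Against the silent policy, his report has no effect and the recommendation carries no information. His action is thus described by some $y(\cdot\mid\theta)$, and his continuation value is at most the successor's punishment value. Since $x_u$ is a minimizer, he gets at most $L(u)$.
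\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logistic}]
The claims hold for $k=0$. Let $\xi=\xi_{k-1}$. By induction, the matrix at $X_k$ is $\operatorname{diag}(\xi,1-\xi)$. Either player can make its expected payoff equal to $\xi(1-\xi)$, whatever the other does, by playing the first action with probability $1-\xi$. The matrix at $\bar X_k$ is obtained by subtracting each entry from $1$, so the same strategies give $1-\xi(1-\xi)$. Finally, if $\xi=j/3^i$ with $i\ge1$ and $3\nmid j$, then $\xi(1-\xi)=j(3^i-j)/3^{2i}$, whose numerator is not divisible by $3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let the principal play $a=1$ with probability $\xi_n$, recommend \emph{accept}, and punish afterwards. All three actions give the agent at most $1$, so accepting is a best response and $V^*=1$.

Now fix a rational policy and a first-step recommendation $b$ of positive probability. Write the probabilities of $(0,b)$ and $(1,b)$ as reduced fractions $j_0/d_0$ and $j_1/d_1$. Then
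\[
q=\Pr(a=1\mid b)=\frac{j_1d_0}{j_0d_1+j_1d_0}.
\]
This denominator is at most $d_0d_1$, because the two probabilities sum to at most $1$. By Lemmas~\ref{lem:punish} and~\ref{lem:logistic}, the agent can secure $1+|q-\xi_n|$ after hearing $b$. Put $R=3^{2^n}$.

If the policy has a positive payoff, a best response accepts after some such $b$. Then $q=\xi_n$, so $d_0d_1\ge R$.

If the policy is $\delta$-IC with truthful payoff at least $1/2$, take $b=\textit{accept}$, which is recommended with probability at least $1/2$. Then $|q-\xi_n|\le2\delta=R^{-2}$. Either $q=\xi_n$, or $|q-\xi_n|\ge1/(Rd_0d_1)$. Both alternatives give $d_0d_1\ge R$.

In each case $\max(d_0,d_1)\ge3^{2^{n-1}}$, which has more than $2^{n-1}=2^{H-3}$ bits.
\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:algorithm}}

\begin{proof}[Proof of Lemma~\ref{lem:threat}]
Given numbers $\ell$ at the successors of $u$, the minimax problem in \eqref{eq:L}, with $\ell$ in place of $L$, is the LP that minimizes $\sum_\theta w_\theta$ over $x$ and $w$ subject to
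\begin{equation}
\label{eq:zslp}
w_\theta\ge\sum_{s,\alpha,a}p_u(s,\alpha,\theta)\,x(a\mid\alpha)\Big(r_u^\sfA(s,a,b)+\ell(\nx_u(s,a,b))\Big)
\quad\text{for all }\theta,b.
\end{equation}
Solve these LPs in order of increasing height, and let $x_u$ be an optimal solution. Setting $\ell(u)$ to the optimum gives $\ell=L$. This is a $0$-threat by Lemma~\ref{lem:punish}, and all coefficients have length $\poly(N,B)$.

For the second claim, let $\delta'$ be the largest power of two not exceeding $\delta/H$, and round each optimum down to a multiple of $\delta'$. The coefficients now have length $\poly(N,\log(1/\delta))$. By induction, $0\le\ell\le L$, and the silent policy holds the agent to at most $\ell(u)+h(u)\delta'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
We argue by induction on the height. The claims about $g(u,\cdot)$ are trivial at $\sink$.

\emph{Feasibility.} Call $\bpi$ \emph{generous} if every $\bpi(\cdot\mid\alpha,\theta)$ is supported on maximizers of $Q_u(\alpha,\theta,\cdot,\cdot)$. For a generous $\bpi$ with all $t_e=0$, we have
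\[
W(\theta,b)=\sum_{\alpha,a}\bpi(a,b\mid\alpha,\theta)\,Q_u^*(\alpha,\theta),
\qquad
D(\theta,\theta',b,b')\le\sum_{\alpha,a}\bpi(a,b\mid\alpha,\theta')\,Q_u^*(\alpha,\theta),
\]
where the inequality uses $\ell\le U$. Taking $\theta'=\theta$ gives \eqref{eq:obey}. Summing over $b$ gives \eqref{eq:report}. Also $\sum_{\theta,b}W(\theta,b)=U(u)$. So this solution is $0$-feasible, and $g(u,\cdot)$ is well defined. Its range and monotonicity are immediate from \eqref{eq:g}.

\emph{Concavity.} Take a $t^1$-feasible and a $t^2$-feasible solution, and let $\lambda\in[0,1]$. Mix their one-step policies with weights $\lambda$ and $1-\lambda$, and define $t_e$ by
\[
P(e)t_e=\lambda P^1(e)t_e^1+(1-\lambda)P^2(e)t_e^2,
\]
with $t_e=0$ if $P(e)=0$. Then $W$ and $D$ are the corresponding mixtures. The right side of \eqref{eq:report} is convex in $D$, so the new solution is $(\lambda t^1+(1-\lambda)t^2)$-feasible. By concavity at the successors, its objective is at least the mixture of the two objectives.

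\emph{The slope at zero.} Take a $t$-feasible solution. Constraint \eqref{eq:promise} can be rewritten as
\[
\sum_{\alpha,\theta,a,b}\bpi(a,b\mid\alpha,\theta)\big(Q_u^*(\alpha,\theta)-Q_u(\alpha,\theta,a,b)\big)+\sum_eP(e)t_e\le t.
\]
Let $\beta$ be the total probability of the events whose action pair has a positive gap. Each pair $(\alpha,\theta)$ has probability at most $1$, so $\Delta\beta+\sum_eP(e)t_e\le t$. Reset all $t_e$ to $0$. By induction, this lowers the objective by at most $K\sum_eP(e)t_e$. Next move all probability from action pairs with a positive gap to maximizers. This lowers the objective by at most $H\beta=K\Delta\beta$. The resulting policy is generous, so the solution is $0$-feasible. The total decrease is at most $Kt$.

\emph{The bound on $V^*$.} We show the following. If a plan is optimal for the agent against $\pi$ from a history $\sigma$ ending at $u$, and yields continuation values $v^\sfP(\sigma)$ and $v^\sfA(\sigma)$, then
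\begin{equation}
\label{eq:upper}
v^\sfP(\sigma)\le g\big(u,\,U(u)-v^\sfA(\sigma)\big).
\end{equation}
It suffices to consider pure plans. Suppose that, on observing $\theta$, the agent reports $m(\theta)$ and answers a recommendation $c$ with $f_\theta(c)$. Define
\[
\bpi(a,b\mid\alpha,\theta)=\sum_{c:\,f_\theta(c)=b}\pi(a,c\mid\sigma;\alpha,m(\theta)).
\]
Then $P(e)$ is the probability that the state, the observations, and the actions actually played are those in $e$. If $P(e)>0$, let $t_e$ be the expectation of $U(u_e)-v^\sfA(\sigma')$ over the next history $\sigma'$, conditional on $e$. Otherwise let $t_e=0$. The plan is optimal from every $\sigma'$ of positive probability. By induction and Jensen's inequality, the conditional expectation of $v^\sfP(\sigma')$ is at most $g(u_e,t_e)$. So the objective in \eqref{eq:g} is at least $v^\sfP(\sigma)$.

It remains to check feasibility. The quantity $W(\theta,b)$ is the contribution to $v^\sfA(\sigma)$ from observing $\theta$ and playing $b$. Hence \eqref{eq:promise} holds with equality for $t=U(u)-v^\sfA(\sigma)$. If \eqref{eq:obey} failed, the agent could improve after observing $\theta$: he plays $b'$ whenever he would have played $b$, and then secures $L\ge\ell$. If \eqref{eq:report} failed, he could also improve after observing $\theta$: he reports $m(\theta')$, answers $c$ with the maximizing $b'$ for $b=f_{\theta'}(c)$, and then secures $L$. Histories record $\theta$ and $c$, so neither change affects his reward on other branches. This proves \eqref{eq:upper}. At the root, it gives $V^*\le g(u_0,H)$.

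\emph{The size of $K$.} Let $d$ be the product of all denominators in the input. By induction, $U(u)$ and all values of $Q_u$ are integer multiples of $d^{-(h(u)+1)}$. So they have length $\poly(N)$, and $\Delta\ge d^{-(H+1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
\emph{The cost of rounding.} We first show that
\begin{equation}
\label{eq:round}
g(u,\fl t)\ge g(u,t)-\eta\qquad\text{for all }t\in[0,H].
\end{equation}
If $t<H2^{-J}$, then $Kt\le\eta$, and \eqref{eq:round} follows from the slope bound and monotonicity. Otherwise $H2^{-j}\le t\le2H2^{-j}$ for some $j\in\{0,\dots,J\}$, so $\fl t\ge(1-1/M)t$. Concavity and $g(u,0)\ge0$ then give $g(u,\fl t)\ge(1-1/M)g(u,t)\ge g(u,t)-\eta$.

\emph{Accuracy of the table.} Let $\opt(u,t)$ be the optimum of the LP. We show by induction that, for $t\in T$,
\begin{equation}
\label{eq:table}
g(u,t)-2\eta h(u)\le G(u,t)\le\opt(u,t)\le\sum_eP(e)\big(r^\sfP(e)+g(u_e,t_e)\big)\le g(u,t),
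\end{equation}
where the sum refers to the stored solution. The last inequality holds because that solution is $t$-feasible. The one before it follows from $G\le g$ at the successors and Jensen's inequality. For the first inequality, take any $t$-feasible solution and put all the weight $P(e)$ on $t'=\fl{t_e}$. This does not decrease $W$ or change $D$, so it is feasible for the LP. By \eqref{eq:round} and induction, $\opt(u,t)\ge g(u,t)-\eta-2\eta(h(u)-1)$. Rounding the optimum loses at most another $\eta$.

\emph{Truthful values.} Let $v^\sfP(u,t)$ and $v^\sfA(u,t)$ be the players' values from $(u,t)$ under truthful play. Induction, $\fl{t_e}\le t_e$, and \eqref{eq:promise} give $v^\sfA(u,t)\ge U(u)-t$. We also have $v^\sfP(u,t)\ge g(u,t)-3H\eta h(u)$. Indeed, by induction, \eqref{eq:round}, and \eqref{eq:table},
\begin{align*}
v^\sfP(u,t)&\ge\sum_eP(e)\big(r^\sfP(e)+g(u_e,t_e)\big)-\eta-3H\eta(h(u)-1)\\
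&\ge g(u,t)-2H\eta-\eta-3H\eta(h(u)-1).
\end{align*}
Since $3H^2\eta\le\epsilon$, the truthful payoff is at least $g(u_0,H)-\epsilon\ge V^*-\epsilon$.

\emph{Incentives.} We show by induction that no plan earns more than $v^\sfA(u,t)+\delta$ from $(u,t)$. Define $\widetilde W$ like $W$, with $v^\sfA(u_e,\fl{t_e})$ in place of $U(u_e)-t_e$. Then $\widetilde W\ge W$ and $\sum_{\theta,b}\widetilde W(\theta,b)=v^\sfA(u,t)$.

Fix $\theta$, and suppose first that the agent reports it. Obeying a recommendation $b$ contributes at most $\widetilde W(\theta,b)+\delta\Pr(\theta,b)$, by induction. Playing $b'\ne b$ triggers the threat and contributes at most $D(\theta,\theta,b,b')+\delta\Pr(\theta,b)$. By \eqref{eq:obey}, this is no larger. If instead he reports $\theta'\ne\theta$, the threat is triggered whatever he plays. By \eqref{eq:report}, the contribution of $\theta$ is then at most $\sum_b\widetilde W(\theta,b)+\delta\Pr(\theta)$. Summing over $\theta$ proves the claim.

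Finally, if $\delta=0$, the policy is IC, so $g(u_0,H)-\epsilon\le V^*\le g(u_0,H)$. By \eqref{eq:table}, $G(u_0,H)$ lies in the same interval.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switching}]
It suffices to establish the following property.
\begin{quote}
$(*)$ Each $L(u)$ is an affine function of the punishment values of its successors, with rational coefficients that have a common denominator $d_u$ of length $\poly(N)$.
\end{quote}
Indeed, process the nodes in order of increasing height. By $(*)$, the product of the $d_u$ over the processed nodes is a common denominator of their punishment values. This product has length $\poly(N)$, and the values lie in $[0,H]$.

Since each observation determines the controller, the game in \eqref{eq:L} is a sum of two games with disjoint variables, one for each controller. In the part controlled by the agent, $\nx_u$ does not depend on $a$. Hence the successors' values occur only in the constant terms of \eqref{eq:zslp}. An optimal vertex solves a nonsingular subsystem whose matrix has length $\poly(N)$ and does not involve those values. Cramer's rule gives $(*)$ for this part. For the part controlled by the principal, apply the same argument to the agent's maximin LP.
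\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Compute a threat by Lemma~\ref{lem:threat} and run the algorithm. We have $|T|=O(M(J+1))\le\poly(N,1/\epsilon)$, so the number and dimensions of the LPs are polynomial. Their coefficients are formed from the input, $U$, $T$, $\ell$, and the table $G$, whose entries are multiples of $\eta$ in $[0,H]$. All of these have polynomial length in the stated parameters. So each LP can be solved in polynomial time. Lemmas~\ref{lem:correct} and~\ref{lem:switching} complete the proof.
\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:dichotomy}}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
The number $\val_F(\vv)$ is the value of a matrix game whose pure strategies are maps from observations to actions. Its entries are linear in $\vv$, with rational coefficients. By \citet{shapley1950}, every matrix game has a square submatrix whose cofactors have a nonzero sum, such that the value is the determinant of the submatrix divided by that sum. Hence there are finitely many quotients $R_i=f_i/q_i$ of polynomials over $\mathbb Q$, with $q_i\not\equiv0$, such that every $\vv$ has an index $i$ with $q_i(\vv)\ne0$ and $\val_F(\vv)=R_i(\vv)$.

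Remove from $\mathbb R^k$ the zeros of all $q_i$, and the zeros of all polynomials $f_iq_j-f_jq_i$ that are not identically zero. The remaining set $O$ is open and dense. At each point of $O$, different rational functions in our list take different values. By continuity, $\val_F$ agrees with a single $R_i$ near that point. Call such an $R_i$ \emph{active}.

Suppose that all active functions are affine. They have rational coefficients. By density and continuity, $\val_F$ agrees with one of them at every point of $\mathbb R^k$. So $F$ is flat, with rational pieces.

Otherwise, some active $R_i$ has a Hessian that is not identically zero. A nonzero rational function cannot vanish on an open set. So there is a rational point $\cc\in O$ near which $\val_F=R_i$ and at which the Hessian is nonzero. Choose a rational $\dd$ with $\dd^{\top}\nabla^2R_i(\cc)\,\dd\ne0$. Near $0$, the function $\varphi$ is then a rational function over $\mathbb Q$ without a pole, and $\varphi_2\ne0$. It is strictly convex or strictly concave on an interval, where it meets each affine function at most twice. Thus $F$ is curved. By homogeneity, we can scale $\cc$ and $\dd$ together to get $|c_j|+|d_j|\le1$.
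\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slp}]
Append two instructions that replace the output $I$ by $2I-1$. This preserves the answer, so we may assume $I_n\ne0$ and $n\ge1$. Put $C=2^{2^n}\ge4$. Then $|I_j|\le C$ for all $j$. Realize $\kappa_0=\tau_{2n+2}$. By \eqref{eq:tiny}, $\kappa_0^2\le C^{-2^{n+3}}$. Define
\[
E_i=(4C)^i\cdot16C^4\kappa_0^2.
\]
For $i\le n$, we have $E_i\le C^{2n+6}\kappa_0^2\le1/C\le1/4$, because $2^{n+3}\ge2n+7$.

For $i=0,\dots,n$, we define a scale $0<\kappa_i\le\kappa_0$ and realize numbers $z_{i,0},\dots,z_{i,i}$ such that
\begin{equation}
\label{eq:invariant}
|z_{i,j}/\kappa_i-I_j|\le E_i\qquad\text{for all }j\le i.
\end{equation}
The scales after $\kappa_0$ are used only in the analysis. Start with $z_{0,0}=\kappa_0$.

If $I_i=I_l\pm I_{l'}$, set
\[
\kappa_i=\frac{\kappa_{i-1}}2,\qquad
z_{i,i}=\frac{z_{i-1,l}\pm z_{i-1,l'}}2,\qquad
z_{i,j}=\frac{z_{i-1,j}}2\quad(j<i).
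\]
The error in \eqref{eq:invariant} is at most $2E_{i-1}\le E_i$.

If $I_i=I_lI_{l'}$, set
\[
\kappa_i=\frac\gamma2\kappa_{i-1}^2,\qquad
z_{i,i}=\mul(z_{i-1,l},z_{i-1,l'}),\qquad
z_{i,j}=\mul(z_{i-1,j},z_{i-1,0})\quad(j<i).
\]
The last formula multiplies each old value by $I_0=1$ to bring it to the new scale. Each ratio $z_{i-1,j}/\kappa_{i-1}$ has absolute value at most $2C$. So the exact product of two ratios differs from the product of the corresponding integers by at most $3CE_{i-1}$. By \eqref{eq:mul}, using $\mul$ adds an error of at most $\frac\gamma2(2C\kappa_{i-1})^4/\kappa_i\le16C^4\kappa_0^2$. The total is at most $E_i$.

Since $|I_n|\ge1>E_n$, the number $\zeta=z_{n,n}$ has the sign of $I_n$. We used $O(n^2)$ operations from a fixed finite list, each adding $O(1)$ nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose that all forms are flat. At a node with a form in $\calF$, the value $L(u)$ is obtained by applying one of finitely many fixed rational affine functions to the vector of rewards plus successor values (Lemma~\ref{lem:structure}). At a basic node, it is one entry of that vector or an average with weights given in the input. So property $(*)$ in the proof of Lemma~\ref{lem:switching} holds. The punishment values have length $\poly(N)$, and Theorem~\ref{thm:algorithm} applies.

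Now let $F\in\calF$ be curved. By assumption, $\bar F\in\calF$ as well.

\medskip
\emph{Part (a).} We may assume that $m$ is large. Put $z=\tau_m$. Let $X$ be a node of form $F$ whose $j$-th successor has worth $c_j+d_jz$, so that $X$ has worth $\varphi(z)$. Let $Y$ be a fair coin toss between $X$ and its twin. Then $Y$ has worth $0$. The offer game on $Y$ has $O(m)$ nodes, and $V^*=1$ by \eqref{eq:offer}.

Take a rational policy with a positive payoff. After some recommendation of positive probability, accepting is optimal, so declining yields at most $1/2=L(Y)$. Let $\sigma$ be a history ending at $X$ that has positive probability if the agent declines after this recommendation. He can secure the punishment value after every history, so his optimal continuation value at $\sigma$ must be exactly $L(X)$.

Let $\bpi$ be the one-step policy at $\sigma$, and let $q$ be the product of the denominators of its $O(1)$ entries. A pure one-step response of the agent induces a distribution $\nu$ over the outcomes of $F$. If he then secures the punishment value of the successor, he obtains, on the scale of worths, at least
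\[
\sum_j\nu_j(c_j+d_jz)=\lambda_0+\lambda_1z,
\qquad\text{where }\lambda_0=\sum_j\nu_jc_j\text{ and }\lambda_1=\sum_j\nu_jd_j.
\]
By the previous paragraph, this expression is at most $\varphi(z)$ for every response. For the response in the proof of Lemma~\ref{lem:punish}, it is at least $\varphi(z)$. For that response, therefore,
\begin{equation}
\label{eq:tangent}
(\lambda_0-\varphi_0)+(\lambda_1-\varphi_1)z=\varphi_2z^2+O(z^3).
\end{equation}
Each $\nu_j$ is a sum of products of an entry of $p$ and an entry of $\bpi$. So both differences on the left are integer multiples of $1/(C_0q)$, for a constant integer $C_0$. Also $|\lambda_1|\le1$.

For large $m$, the right side of \eqref{eq:tangent} is nonzero, so the two differences are not both zero. If $\lambda_0\ne\varphi_0$, then $0<|\lambda_0-\varphi_0|=O(z)$. If $\lambda_0=\varphi_0$, then $0<|\lambda_1-\varphi_1|=O(z)$. In both cases $q=\Omega(1/z)=\Omega(2^{2^m})$. Hence some entry of $\bpi$ has length $\Omega(2^m)$.

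\medskip
\emph{Part (b).} Given a straight-line program, realize $\zeta$ by Lemma~\ref{lem:slp}, and let $Y$ have worth $-\zeta$. By \eqref{eq:offer}, the offer game has $V^*=1$ if $I_n>0$, and $V^*=0$ otherwise.

For the converse, solve \eqref{eq:zslp} without rounding and run the algorithm of Section~\ref{sec:algorithm} with the resulting $0$-threat. In an $\calF$-instance, every node has $O(1)$ states, observations, and actions. In standard form, each LP therefore has $O(1)$ equations and $O(|T|)$ nonnegative variables. It is feasible and has a finite optimum, so it can be solved by enumerating its $|T|^{O(1)}$ bases. Rounding an optimum to a multiple of $\eta$ takes at most $M$ comparisons. The whole computation thus uses $\poly(N,1/\epsilon)$ arithmetic operations and comparisons.

We simulate it as in \citet{allender2009}. Represent each number by a numerator and a denominator in one shared straight-line program. Each arithmetic operation appends $O(1)$ instructions, and each comparison takes $O(1)$ calls to $\PosSLP$. The output $G(u_0,H)$ is within $\epsilon$ of $V^*$ by Lemma~\ref{lem:correct}.

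\medskip
\emph{Part (c).} Let $Y$ be a choice of the principal between nodes of worth $\max(\zeta,0)$ and $\max(-\zeta,0)$. One of these worths is $0$ and the other is positive. Knowing which one is $0$ reveals the sign of $\zeta$. Since $Y$ has worth $0$, the offer game has $V^*=1$.

Under a $1/3$-optimal policy, with probability at least $2/3$ the first recommendation is one after which accepting is optimal. If the agent declines after such a recommendation, the policy must choose the successor of worth $0$ with probability $1$. Otherwise, by Lemma~\ref{lem:punish}, declining would give him more than $1/2$.

Now sample the first move, let the agent decline, and sample the principal's choice at $Y$. This identifies the sign of $\zeta$ with probability at least $2/3-2/20>1/2$. Repeating and taking the majority puts $\PosSLP$ in BPP.
\end{proof}

\end{document}
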